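# Sampling Random Codebooks with Lévy Processes: Six Score Evaluations versus Nearly √d for Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoon, Park, Kim and Lim observed that isotropic $\alpha$-stable noise lowers the number of function evaluations (NFE) of a score-based sampler. We prove such a gain on a family of random data distributions in $\mathbb R^d$: codebooks with an unknown, exponentially large number of codewords of varying norms. For every fixed $\alpha\in(0,2)$, six evaluations of any $\alpha$-stable denoiser with $L^2$ error at most $d^{-10}$ suffice to sample the slightly smoothed data. The total variation error tends to zero, with high probability over the codebook. On the same family there are Gaussian denoisers, accurate to any prescribed inverse polynomial at every noise level, with which every sampler needs $\Omega(\sqrt{d/\log d})$ evaluations. When the data have exponentially many classes, this bound survives exponentially many bits of advice. Without advice, it also holds for all log-concave noise and for $\alpha$-stable noise with independent coordinates. Since $\widetilde O(\sqrt d)$ accurate Gaussian evaluations always suffice, the gap is the largest possible up to logarithms. Our sampler is not a discretization of the reverse SDE.

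## 1 Introduction

Can any noise process make a score-based model faster than Brownian motion does? Yoon et al. [1] proposed the Lévy-Itô Model (LIM), which is driven by an isotropic $\alpha$-stable process and trained by fractional denoising score matching. In their experiments it reached a given sample quality at a smaller NFE than the Brownian baseline. A comparison of two particular samplers leaves the underlying question open, because a better Brownian solver, a better schedule or distillation might remove the difference.

The limits of Brownian noise are now understood. With polynomially accurate scores, the worst-case NFE is $\widetilde\Theta(\sqrt d)$ [2, 3]. The hard instances are random codebooks of unknown size. They can hide from the sampler at all noise levels outside a window of relative width about $1/\sqrt d$.

We show that the noise used in LIM removes this obstacle when the codewords have varying norms. A noisy point then does not determine the magnitude of the noise. The fractional score therefore averages over all relevant magnitudes at once, and the hidden window always receives an inverse-polynomial share of the average. Two small moves amplify that share until the denoiser returns a single codeword.

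Our contributions concern the random data of Section 3.3 and are as follows.

- **Isotropic Lévy noise.** Six evaluations of any $d^{-10}$-accurate denoiser, at one fixed time, give vanishing total variation error (Theorem 4.1). The codeword weights within a class may be imbalanced by a factor $e^{o(d)}$.
- **Brownian noise.** For some polynomially accurate denoisers, every sampler needs $\Omega(\sqrt{d/\log d})$ evaluations. With exponentially many classes, this holds even after preprocessing that stores $e^{\Omega(d)}$ bits about the data (Theorem 4.2).
- **Other noise.** Without preprocessing, a lower bound holds for any noise whose log-density is concentrated (Theorem 4.3). It gives $\Omega(\sqrt{d/\log d})$ for log-concave noise and for $\alpha$-stable noise with independent coordinates. Thus neither isotropy nor heavy tails alone produces the gain.

## 2 Related works

Gamma noise [4] and generalized Gaussian noise [5] preceded LIM. Shariatian et al. [6] built a discrete-time stable model on the representation of stable noise as a Gaussian scale mixture. Popov et al. [7] found reverse SDEs with exactly the right marginals. Hammani and Boyer [8] proved Wasserstein bounds and separated the stable and Brownian dynamics by the tails of their outputs. Cherkaoui et al. [9] studied a trade-off between initialization and training errors. We know of no earlier result in which isotropic stable noise needs fewer evaluations than every sampler based on Gaussian scores.

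Xun and Price [2] proved the $\widetilde\Omega(\sqrt d)$ Gaussian lower bound. Chen et al. [3] matched it for all data with bounded second moment; their Section 1.3 also describes earlier $\sqrt d$ bounds for random empirical measures. We take from [2] the idea of hiding the size of a codebook, and the split into a sparse and a dense regime. Our lower bounds add non-Gaussian noise and advice. Advice matters here because a single hidden size can be written down in a few bits. We handle it by the standard device of guessing the advice and solving many instances, as in [10].

Noise-blind denoisers have been justified when the noise level can be estimated from the input [11]. Our gain occurs in the opposite situation. Selecting a codeword by a race of exponential clocks is the idea behind the Poisson functional representation [12]. Precision sampling [13] uses the fact that the winner of such a race carries a constant share of a squared $\ell^2$ norm. Newtonian kernels were used for generation in [14].

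## 3 Background

### 3.1 Isotropic alpha-stable distributions

We divide data and noise by $\sqrt d$, so that both have norm of order one. Fix $\alpha\in(0,2)$ and $\gamma>0$. The noise of LIM is then $\xi=\gamma\boldsymbol\epsilon/\sqrt d$, where $\mathbb E e^{i\langle u,\boldsymbol\epsilon\rangle}=e^{-|u|^\alpha}$.

Let $\omega$ be the area of the unit sphere. Every rotation-invariant density can be written as
$$q(z)=\frac{h(|z|)}{\omega|z|^d},\tag{1}$$
where $h(r)$ is the density of $\log|\xi|$ at $\log r$. We call $q$ **$M$-spread** if $h\le M$ everywhere, and if on $[1/4,4]$ the function $h$ is $M$-Lipschitz and at least $1/M$.

**Lemma 3.1.** *The noise $\gamma\boldsymbol\epsilon/\sqrt d$ is $M$-spread for a constant $M=M(\alpha,\gamma)$ independent of $d$.*

The sampler uses no other property of the noise.

### 3.2 Fractional scores and denoisers

For a data law $p$ and a noise density $q$, the denoiser is $D(y)=\mathbb E[X\mid X+\xi=y]$. An estimate $\widehat D$ is **$\varepsilon$-accurate** if
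$$\int|\widehat D-D|^2\,(p*q)\le\varepsilon^2 .$$

The forward process of LIM has marginals $a(t)X_0+\gamma(t)\boldsymbol\epsilon$. Put $X_0=\sqrt d\,X$ and $\gamma=\gamma(t)/a(t)$. For $1<\alpha<2$, Theorems 4.3 and 4.4 of [1] give
$$D(y)=y+\frac{\alpha\gamma(t)^\alpha}{a(t)\sqrt d}\,S_t^{(\alpha)}\big(a(t)\sqrt d\,y\big),$$
where $S^{(\alpha)}_t$ is the fractional score. So one evaluation of the score is one evaluation of the denoiser. At a fixed time, the excess score-matching loss is a constant times $d\int|\widehat D-D|^2(p*q)$.

A *sampler* is a randomized algorithm that makes adaptive evaluations of such estimates.

### 3.3 Random codebooks

Let $\mu$ be the law of a vector with uniform direction and with squared norm uniform on $[1,2]$. Fix $1\le m\le e^{d/8}$ and known class centers $a_1,\dots,a_m$, with $|a_k|\le20$ and pairwise distances at least $20$. Such centers exist by greedy packing in $\{\pm20/\sqrt d\}^d$ at Hamming distance $d/4$.

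Class $k$ has an unknown size $n_k\in[2^{d/2},2^d]$ and an unknown probability vector $(w_{kj})_{j\le n_k}$. We assume
$$|\log(n_kw_{kj})|\le\beta_d\,d$$
for a fixed sequence $\beta_d\to0$. After sizes and weights are chosen, the codewords $x_{kj}$ are drawn independently from $\mu$. The data law and the target are
$$p=\frac1m\sum_{k=1}^m\sum_{j=1}^{n_k}w_{kj}\,\delta_{a_k+x_{kj}},\qquad p^\circ=p*\mathcal N\Big(0,\frac{\mathrm{Id}}{64d}\Big).$$
As in [2, 3], the target is smoothed so that total variation is a meaningful measure of error.

The lower bounds use the **hard ensemble**. In it the weights are uniform, and the numbers $\log_2n_k$ are independent uniform integers in $[d/2,d]$.

## 4 Separating Lévy Noise from Brownian Noise

### 4.1 Sampling with six evaluations

Write $\ell=\log d$ and $\operatorname{unit}(v)=v/|v|$, with $\operatorname{unit}(0)=0$.

**Decode$(y)$.** Let $\rho=|y|$ and draw independent $\zeta,\zeta'\sim\mathcal N(0,\mathrm{Id})$. Let $P$ and $\Pi$ be the orthogonal projections onto $y^\perp$ and $\{y,\zeta\}^\perp$. Compute
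$$\begin{aligned}
v_1&=\operatorname{unit}\big(P\widehat D(y)\big),&\quad y_1&=y+\frac\rho d\big(\zeta+\sqrt\ell\,v_1\big),\\
v_2&=\operatorname{unit}\big(\Pi\widehat D(y_1)\big),&\quad y_2&=y+\frac{\rho\sqrt\ell}d\big(\zeta'+3\sqrt\ell\,v_2\big),
\end{aligned}$$
and return $\widehat D(y_2)$.

Let $\pi_\tau$ be the law of $X/\sqrt{1-\tau^2}$ for $X\sim\mu$.

**The sampler.**

1. Choose a class $k$ uniformly and move the origin to $a_k$.
2. Draw $Y$ with uniform direction and with $|Y|^2$ uniform on $[2.2,2.6]$. Let $\widehat\tau$ be $|Y-\mathrm{Decode}(Y)|/|Y|$, clipped to $[1/2,2^{-1/2}]$.
3. Draw $Y'\sim\pi_{\widehat\tau}$. Output $\mathrm{Decode}(Y')$ plus independent $\mathcal N(0,\mathrm{Id}/(64d))$ noise, in the original coordinates.

**Theorem 4.1** (Six evaluations). *There is a sequence $\delta_d\to0$, depending only on $M$ and $(\beta_d)$, with the following property. Let $q$ be $M$-spread, for example isotropic $\alpha$-stable. Fix any sizes and weights allowed in Section 3.3. With probability at least $1-\delta_d$ over the codewords, for every $d^{-10}$-accurate $\widehat D$, the law of the output is within $\delta_d$ of $p^\circ$ in total variation.*

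The estimate $\widehat D$ may depend on the codewords in any way, and it need not be continuous.

### 4.2 Selecting and decoding a codeword

The proof has two parts, each about a single class centered at the origin. Drop the index $k$ and set $\tau=n^{-1/d}\in[1/2,2^{-1/2}]$. Define arrival times and a winner by
$$T_j(y)=\frac1{d\,w_j}\Big(\frac{|y-x_j|}{|y|}\Big)^d,\qquad I(y)=\arg\min_jT_j(y).$$
The first part says that the winner has the right law for a typical fixed codebook.

**Proposition 4.1** (The winner is a sample). *As $d\to\infty$, with the expectation taken over the codewords,*
$$\mathbb E\sum_j\big|\pi_\tau\{y:I(y)=j\}-w_j\big|\to0 .$$

Call a random vector $Y$ *admissible* if it is rotation invariant and independent of the codewords, if $(1-\tau^2)|Y|^2\in[1,2]$, and if $\log|Y|$ has density at most $13$. The vector in step 2 is admissible for every allowed $\tau$. So is $Y\sim\pi_\tau$.

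**Proposition 4.2** (Three evaluations find the winner). *Let $q$ be $M$-spread and let $Y$ be admissible. There is an event $\mathcal G$ of probability $1-o(1)$, determined by $Y,\zeta,\zeta'$ and the codewords, on which $|Y-x_{I(Y)}|/|Y|=\tau+o(1)$. For any value of the codewords and any $\widehat D$ with*
$$\int_{|z|\le3}|\widehat D-D|^2(p*q)\le d^{-18},\tag{2}$$
*we have*
$$\mathbb P\big(\mathcal G\text{ and }|\mathrm{Decode}(Y)-x_{I(Y)}|>d^{-2/3}\ \big|\ \text{codewords}\big)\le11\,d^{-1/2}.$$

Here is the idea. By (1), the posterior weight of $x_j$ is proportional to $h(|y-x_j|)/T_j$. These numbers have sum $O(d)$, but the sum of their squares is only $O(1)$. The components of the codewords orthogonal to $y$ point in independent directions. So most of them cancel in $PD(y)$, and the early arrivals remain visible at size $1/d$. The first move singles out the winner among them. The second move gives it almost all of the posterior mass. The Gaussian perturbations keep the queries away from the small set where $\widehat D$ is wrong. The proofs are in Appendices B and C.

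### 4.3 Lower bounds for other noise

Say that a sampler *solves* an instance if its output law is within $1/2$ of $p^\circ$ in total variation. A sampler with advice also receives a bit string, and it solves the instance if it does so for at least one string. The string could encode a tuned schedule, a learned solver or a distilled network.

**Theorem 4.2** (Brownian noise, with advice). *Let $m=\lfloor e^{d/8}\rfloor$. For every $C>0$ there is $c>0$ such that the following holds. One can attach to each instance of the hard ensemble estimates $(\widehat D_\sigma)_{\sigma>0}$ for the noises $\mathcal N(0,\sigma^2\mathrm{Id}/d)$ so that:*

1. *with probability $1-o(1)$, all the estimates are $d^{-C}$-accurate;*
2. *any sampler with $\lfloor m/10\rfloor$ bits of advice and at most $c\sqrt{d/\log d}$ evaluations solves the instance with probability $o(1)$.*

Theorem 4.1 applies to this same ensemble. On the Gaussian side, [3, Theorem 1.1] samples the smoothed version of any law with bounded second moment using $\sqrt d\,\mathrm{polylog}(d)$ polynomially accurate evaluations. So no family of bounded data can give a larger gap, up to logarithms.

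For general noise, call $q$ **$(W,\varepsilon)$-flat** if there is a number $c_q$ with
$$\mathbb P_{\xi\sim q}\big(|\log q(\xi)-c_q|>W\big)\le10^{-4}\varepsilon^2 .$$

**Theorem 4.3** (Flat noise). *Let $m=1$ and $0<\varepsilon<1$, and let $\mathcal Q$ be a measurably indexed family of $(W,\varepsilon)$-flat densities. One can attach to each instance of the hard ensemble $\varepsilon$-accurate estimates $(\widehat D_q)_{q\in\mathcal Q}$ with the following property. For large $d$, any sampler without advice that makes $N$ evaluations, choosing $q$ adaptively, solves the instance with probability at most*
$$18(N+1)\,\frac{W+\log(1/\varepsilon)+5}{d}.$$

**Corollary 4.1.** *Fix $C>0$ and a bounded density $f$ on $\mathbb R$ with a finite moment of some positive order. Let $\mathcal Q$ consist of all log-concave densities and all invertible affine images of $f^{\otimes d}$. For some $d^{-C}$-accurate estimates, solving the hard ensemble with $m=1$ with probability $1/2$, without advice, takes $\Omega(\sqrt{d/\log d})$ evaluations.*

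This covers Gaussian noise with any nonsingular covariance and gamma noise of shape at least one. It also covers independent generalized Gaussian coordinates and independent $\alpha$-stable coordinates. Isotropic stable noise escapes the bound because, by (1), its log-density fluctuates on the scale $d$.

## 5 Limitation

The separation is proved for a specific family of distributions. We make no claim about the worst-case NFE of LIM, about image data, or about the Euler schemes of [1]. The codebooks are exponentially large, and we do not show that their denoisers have small networks.

As in [2], the lower bounds use adversarial errors within the $L^2$ budget, so they do not apply to exact scores. Advice is handled only for isotropic Gaussian noise. We give no rate for $\delta_d$, have not optimized the exponent $10$, and report no experiments.

## 6 Conclusion

With polynomially accurate scores, the choice of noise can change the NFE from nearly $\sqrt d$ to a constant. On random codebooks with varying norms, the isotropic $\alpha$-stable noise of LIM achieves this, while Brownian, log-concave and coordinatewise stable noise do not. The property responsible is that the magnitude of the noise stays random in high dimension.

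## A Preliminary estimates

Throughout, $d$ is large. In Appendices A–C, constants may depend on $M$, and asymptotic estimates are uniform over the allowed sizes, weights and noises. We work with one class at the origin until Section C.3.

**Proof of Lemma 3.1.** We have $\boldsymbol\epsilon\overset d=\sqrt{2A}\,G$, where $G$ is standard Gaussian and $A$ is independent with $\mathbb Ee^{-sA}=e^{-s^{\alpha/2}}$. The density of $A$ is positive on $(0,\infty)$, and $\mathbb EA^{is}=\Gamma(1-2is/\alpha)/\Gamma(1-is)$; see [16]. By Stirling's formula this decays exponentially in $|s|$. Hence $\log(\gamma\sqrt{2A})$ has a positive, bounded density with bounded derivative.

The variable $\log|\xi|$ is obtained by adding the independent variable $\log(|G|/\sqrt d)$. This preserves both upper bounds. The added variables are tight in $d$, so the density is also bounded below on compact sets, uniformly in $d$. ∎

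Let $\lambda(dx)=\frac2\omega|x|^{2-d}dx$. Then $\mu$ is the restriction of $\lambda$ to $\{1\le|x|^2\le2\}$. Likewise, $\pi_\tau$ is $(1-\tau^2)\lambda$ restricted to $\{1\le(1-\tau^2)|y|^2\le2\}$. For $z\ne0$, put
$$B_s(z)=\{x:|x-z|\le s|z|\}.$$

**Lemma A.1.**

*(a) Under $\lambda$, the ratio $|x-z|/|z|$ has density $2|z|^2s^{d-1}\max(1,s)^{2-d}$ at $s$. In particular, $\lambda(B_s(z))=\frac2d|z|^2s^d$ for $s\le1$.*

*(b) Uniformly in $0<s<1$, all but an $o(1)$ fraction of the $\lambda$-mass of $B_s(z)$ satisfies*
$$\Big|\frac{|x-z|}{|z|}-s\Big|\le d^{-1/4},\qquad\Big|\frac{|x|^2}{|z|^2}-(1-s^2)\Big|\le4d^{-1/4}.$$

*Proof.* By Newton's theorem, the mean of $|x|^{2-d}$ over the sphere of radius $t$ about $z$ is $\max(|z|,t)^{2-d}$. This gives (a).

For (b), take $|z|=1$ and put $t=|x-z|$ and $\eta=d^{-1/4}$. By (a), the fraction with $t<s-\eta$ is at most $e^{-\eta d}$. Given $t$, the cosine $c=\langle z-x,z\rangle/t$ has density
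$$c_d\,(1-c^2)^{(d-3)/2}(1+t^2-2tc)^{-(d-2)/2}.$$
Here $c_d\le\sqrt d$ is the normalizing constant of the uniform sphere, and the total mass is one by Newton's theorem. We have
$$1+t^2-2tc=(1-c^2)+(c-t)^2\ge(1-c^2)\big(1+(c-t)^2\big).$$
So $|c-t|>\eta$ has probability at most $\pi\sqrt d\,(1+\eta^2)^{-(d-2)/2}=o(1)$. Finally, $|x|^2=1-t^2-2t(c-t)$. ∎

Put $s_j(t)=(d\,w_jt)^{1/d}$. The event $T_j(y)\le t$ is the event $x_j\in B_{s_j(t)}(y)$. For fixed $t>0$, we have $s_j(t)=\tau+o(1)$ uniformly in $j$. By part (a), for $0<|y|\le2$,
$$T_j(y)\text{ has density at most }2|y|^2w_j\le8w_j.\tag{3}$$

## B Proof of Proposition 4.1

Write $\pi=\pi_\tau$. Fix $\eta>0$, $t_0>0$ and an index $i$. Condition on $x_i=x$ with $|x|^2\in[1+\eta,2-\eta]$, and put $\rho_x^2=|x|^2/(1-\tau^2)$.

**The queries at which $x$ arrives early.** Fix $t>0$ and let $s=s_i(t)$. Completing the square shows that
$$A_t:=\{y:T_i(y)\le t\}=B_s\big(x/(1-s^2)\big).$$
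By Lemma A.1, $\lambda(A_t)=2|x|^2w_it/(1-s^2)^2$. All but an $o(1)$ fraction of this mass has $|y|^2=\rho_x^2+o(1)$, and therefore lies in the support of $\pi$. Hence
$$\pi(A_t)=\big(2\rho_x^2t+o(1)\big)w_i.\tag{4}$$
Under $\pi(\cdot\mid A_{t_0})$, the time $T_i$ is thus asymptotically uniform on $[0,t_0]$. Also $|y|-\rho_x\to0$ and $|y-x|-\tau\rho_x\to0$ in probability.

Let $Q=\pi\{y\in A_{t_0}:I(y)=i\}$.

**Mean of $Q$.** By independence, (3), (4) and $\max_jw_j\to0$,
$$\begin{aligned}
\mathbb E[Q\mid x]&\ge\int_{A_{t_0}}\prod_{j\ne i}\big(1-2|y|^2w_jT_i(y)\big)\,\pi(dy)\\
&=w_i\Big(\int_0^{t_0}2\rho_x^2e^{-2\rho_x^2t}\,dt+o(1)\Big)\ \ge\ w_i\big(1-e^{-2t_0}-o(1)\big).
\end{aligned}$$

**Variance of $Q$.** Take $y,y'\in A_{t_0}$ in the support of $\pi$. Let $E_j$ and $E_j'$ be the events that $j$ beats $i$ at $y$ and at $y'$. Then
$$\mathbb P(E_j^c\cap E_j'^c)\le\mathbb P(E_j^c)\,\mathbb P(E_j'^c)+\mathbb P(E_j\cap E_j').$$
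For numbers in $[0,1]$ we have $\prod f_j-\prod f'_j\le\sum(f_j-f'_j)_+$. So the covariance of the events $I(y)=i$ and $I(y')=i$ is at most
$$\sum_{j\ne i}\lambda\big(B_{s_j}(y)\cap B_{s_j}(y')\big),\qquad s_j=s_j(t_0)\le3/4 .$$

Put $z=(y+y')/2$ and $r=|y-y'|/2$, so that $|z|\le2$. Adding the two ball inequalities shows that any point $x'$ of the intersection satisfies
$$|x'-z|^2\le s_j^2|z|^2-(1-s_j^2)r^2\le s_j^2|z|^2(1-r^2/6).$$
By Lemma A.1(a), the covariance is at most $8t_0\exp(-d|y-y'|^2/48)$.

Now draw $y,y'$ independently from $\pi(\cdot\mid A_{t_0})$. Their components orthogonal to $x$ have independent uniform directions. The squared lengths of these components are $\tau^2\rho_x^2+o(1)\ge1/3-o(1)$ in probability. So $|y-y'|^2\ge1/2$ with probability $1-o(1)$. Together with (4), this gives $\operatorname{Var}(Q\mid x)=o(w_i^2)$.

**Conclusion.** The condition on $|x_i|$ fails with probability $2\eta$. Therefore
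$$\mathbb E\big(w_i-\pi\{I=i\}\big)_+\le w_i\big(2\eta+e^{-2t_0}+o(1)\big).$$
The $\ell^1$ distance between two probability vectors is twice the sum of these positive parts. Sum over $i$, then let $\eta\to0$ and $t_0\to\infty$. ∎

## C Proofs of Proposition 4.2 and Theorem 4.1

We write "whp" for "with probability $1-o(1)$", and use $O_P$ and $o_P$ for bounds in probability. Every such term is dominated by a random variable of the stated order that depends neither on $j$ nor on the answers of $\widehat D$. We often use the fact that a nonnegative variable whose conditional mean is $O_P(a)$ is itself $O_P(a)$.

### C.1 The posterior at the first query

Write $y=Y$, $\rho=|y|$ and $I=I(y)$. Admissibility gives $4/3\le\rho^2\le4$. Put $r_j=|y-x_j|$ and $Px_j=b_ju_j$, with $b_j\ge0$ and $|u_j|=1$. The posterior weights at a point $z$ are proportional to
$$K_j(z)=d\,\omega\rho^d\,w_j\,q(z-x_j).$$
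Define
$$K_j=K_j(y)=\frac{h(r_j)}{T_j},\qquad Z=\sum_jK_j,\qquad H_j=\frac{K_jb_j^2}{r_j^2},\qquad H_*=\max_{j\ne I}H_j .$$

**Lemma C.1.**

*(a) $\sum_jK_j^2=O_P(1)$, $1/K_I=O_P(1)$ and $Z=O_P(d)$. Whp, every $r_j$ lies in $[1/2,7/2]$.*

*(b) $r_I=\tau\rho+o_P(1)$ and $b_I=\tau\rho\sqrt{1-\tau^2}+o_P(1)$.*

*(c) Whp $H_I>H_*$, and $1/(H_I-H_*)=O_P(1)$.*

*Proof.* Fix a small $\eta>0$. Except with probability $13\eta$, we have $(1-\tau^2)\rho^2\in[1+\eta,2-\eta]$. Condition on such a $y$. By (3),
$$\mathbb P(T_I<\eta)\le8\eta,\qquad\mathbb E\sum_jT_j^{-2}\mathbf 1\{T_j\ge\eta\}\le8/\eta,$$
$$\mathbb P\big(\exists\,i\ne j:\ T_i\le1/\eta,\ T_i\le T_j\le(1+\eta^3)T_i\big)\le64\eta .$$
By Lemma A.1, $\mathbb P(T_j\le1/\eta)=(2\rho^2-o(1))w_j/\eta$. Hence $\mathbb P(T_I>1/\eta)\le e^{-2/\eta}$.

Since $q$ is radial, Newton's theorem gives $(\mu*q)(y)\le\frac2\omega\rho^{2-d}$, so $\mathbb EZ\le8d$. If $T_I\ge\eta$, then every $r_j\ge\tau\rho-o(1)\ge1/2$. Also $r_j\le2+\sqrt2$ always. As $\eta$ is arbitrary, (a) follows.

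Let $t_1=48M^2/\eta$. The expected number of codewords that lie in their ball $B_{s_j(t_1)}(y)$ and violate the bounds of Lemma A.1(b) is $o(1)$. So whp every $j$ with $T_j\le t_1$ has $r_j=\tau\rho+o(1)$ and $|x_j|^2=(1-\tau^2)\rho^2+o(1)$. For these $j$ it follows that
$$b_j=\tau\rho\sqrt{1-\tau^2}+o(1),\qquad H_j=(1+o(1))\,\frac{(1-\tau^2)\,h(\tau\rho)}{T_j}.$$
This proves (b).

Outside the exceptional events above, $H_I\ge\eta/(3M)$. Every other $j$ with $T_j\le t_1$ has $H_j\le(1-\eta^3/3)H_I$. If $T_j>t_1$, then $H_j\le8M/t_1\le H_I/2$. Thus $H_I-H_*\ge\eta^4/(9M)$ with probability $1-O(\eta)-o(1)$, which proves (c). ∎

Let $\mathcal R$ be the $\sigma$-field generated by $y$ and all pairs $(r_j,|x_j|)$. It determines $I$ and all $K_j,b_j,H_j$. Given $\mathcal R$, the $u_j$ are independent uniform unit vectors in $y^\perp$. A coordinate $\varphi$ of such a vector satisfies
$$\mathbb Ee^{t|\varphi|}\le2e^{t^2/(2d-2)},\qquad\mathbb E\varphi^4=O(d^{-2}).\tag{5}$$

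We also need the effect of a small move. If $|z-x_j|\in[1/3,15/4]$ and $|\Delta|=o(1)$, then (1) gives
$$\log\frac{K_j(z+\Delta)}{K_j(z)}=-\frac d2\log\Big(1-\frac{2\langle x_j-z,\Delta\rangle-|\Delta|^2}{|z-x_j|^2}\Big)+O(|\Delta|).\tag{6}$$
Expanding the logarithm,
$$\log\frac{K_j(z+\Delta)}{K_j(z)}=\frac{d\,\langle x_j-z,\Delta\rangle}{|z-x_j|^2}+O\big(d|\Delta|^2+|\Delta|\big).\tag{7}$$

### C.2 Proof of Proposition 4.2

Call a point $z$ *typical* if $|z|\le3$ and $(p*q)(z)\ge1/(d^2\omega|z|^d)$. The second condition holds whenever
$$K_I(z)\,(|z|/\rho)^d\ge1/d.\tag{8}$$
Call an answer *good* if it is within $d^{-3}$ of the value of $D$. Steps 1–3 show that whp the following statements hold, simultaneously for all possible answers:

- $y$ is typical;
- if the first answer is good, then $y_1$ is typical;
- if the first two answers are good, then $y_2$ is typical and $|D(y_2)-x_I|\le d^{-3/4}$.

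We let $\mathcal G$ be the event on which the bounds in these steps and in Lemma C.1(b) hold.

**Step 1: the first query.** The point $y$ is typical whp, by (8) and Lemma C.1(a). We have $PD(y)=F/Z$, where $F=\sum_jK_jb_ju_j$. Since $\mathbb E[|F|^2\mid\mathcal R]\le2\sum K_j^2$, we get $|F|=O_P(1)$.

Put $F_j=F-K_jb_ju_j$ and $\varphi_j=\langle u_j,\operatorname{unit}(F_j)\rangle$. Then $\max_j|F_j|=O_P(1)$. Given $\mathcal R$, the vector $u_j$ is independent of $F_j$, so $\varphi_j$ satisfies (5). Expanding the inner product gives
$$\frac{\langle x_j,F\rangle}{r_j^2}=H_j+O_P(1)\,|\varphi_j|.\tag{9}$$
Taking $j=I$ shows that $1/|F|=O_P(1)$. Hence $1/|PD(y)|=O_P(d)$. With $v=F/|F|$, a good first answer therefore gives $|v_1-v|\le1/d$ whp.

**Step 2: the second query.** Put $y_0=y+\rho\zeta/d$ and $g_j=\langle x_j-y,\zeta\rangle/r_j$. Given $y$ and the codewords, each $g_j$ is standard normal. Whp $|\zeta|^2\le2d$, and then (7) gives
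$$\big|\log(K_j(y_0)/K_j)\big|\le4|g_j|+O(1).$$
Averaging over $\zeta$ yields
$$\sum_jK_j(y_0)=O_P(d),\qquad\sum_jK_j(y_0)^2=O_P(1),\qquad1/K_I(y_0)=O_P(1).\tag{10}$$

Next apply (7) at $y_0$ with $\Delta=\rho\sqrt\ell\,v_1/d$. We have $\langle y_0,v_1\rangle=O_P(1/d)$, because $v_1\perp y$, $|v_1-v|\le1/d$, and $v$ is independent of $\zeta$. So whp, for all $j$,
$$K_j(y_1)=K_j(y_0)\exp\big(e_j+O(\ell/d)\big),\qquad e_j=\frac{\rho\sqrt\ell\,\langle x_j,v\rangle}{|y_0-x_j|^2}.$$

Put $\chi=\rho\sqrt\ell/|F|$. By (9) and $|y_0-x_j|=r_j+O(d^{-1/2})$, we have $e_I=\chi H_I+o_P(1)$. Also, whp, for all $j\ne I$,
$$|e_j|\le\ell\,(H_j+|\varphi_j|),\qquad|e_j|\le\chi H_*+1+\ell|\varphi_j|.\tag{11}$$

Now use the expansion $e^{s+s'}=1+s+O\big((s^2+|s'|)e^{|s|}\big)$, valid for $|s'|\le1$. It gives
$$\sum_{j\ne I}K_j(y_1)\,\Pi x_j=\sum_{j\ne I}K_j(y_0)\,\Pi x_j+\rho\sqrt\ell\,\Sigma v+R,\qquad\Sigma=\sum_{j\ne I}\frac{K_j(y_0)}{|y_0-x_j|^2}(\Pi x_j)x_j^{\top},$$
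where $R$ collects the remainders.

To bound the first two terms, condition on $y$, $\zeta$ and all pairs $(x_j-\Pi x_j,\ |\Pi x_j|)$. This fixes $I$ and all the scalar coefficients. It leaves the directions of the vectors $\Pi x_j$ independent and uniform.

- The first sum has independent centered terms, so it is $O_P(1)$ by (10).
- The conditional mean of $(\Pi x_j)x_j^\top$ is $|\Pi x_j|^2\,\Pi/(d-2)$. So the conditional mean of $\Sigma$ has operator norm $O(\sum K_j(y_0)/d)$. Its conditional variance in Frobenius norm is $O(\sum K_j(y_0)^2)$. Hence $\|\Sigma\|_{\rm op}=O_P(1)$.

For the remainder, (11) gives
$$|R|\le O\big(\ell^2e^{\chi H_*}\big)\sum_jK_j\,e^{4|g_j|+\ell|\varphi_j|}\big(H_j^2+\varphi_j^2+1/d\big).$$
By (5), the mean of the last sum given $\mathcal R$ is $O\big(\sum_jK_j(H_j^2+1/d)\big)$. This is $O_P(1)$, because $H_j\le8K_j$ whp. Altogether,
$$\Big|\sum_{j\ne I}K_j(y_1)\,\Pi x_j\Big|=O_P\big(\ell^2e^{\chi H_*}\big).$$

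On the other hand, $K_I(y_1)=K_I(y_0)\,e^{\chi H_I+o_P(1)}$. Also $\Pi x_I=b_Iu_I+o_P(1)$, since $\zeta$ is independent of $x_I$. By Lemma C.1(c),
$$\ell^2e^{-\chi(H_I-H_*)}=o_P(1).$$
So the winner dominates the projected sum, and $\operatorname{unit}(\Pi D(y_1))=u_I+o_P(1)$.

The bounds (5) and (11) also give $\sum_jK_j(y_1)=O_P(d\,e^{\chi H_I})$. Hence $1/|\Pi D(y_1)|=O_P(d)$, and a good second answer gives
$$v_2=u_I+o_P(1).\tag{12}$$
Finally, $|y_1|\ge\langle y_1,y\rangle/\rho=\rho\,(1+O_P(1/d))$. So $y_1$ is typical whp, by (8).

**Step 3: the third query.** Let $\Delta=y_2-y$. Then $d|\Delta|^2=(1+o_P(1))\rho^2\ell$. Put
$$g_j'=\langle x_j-y,\zeta'\rangle/r_j,\qquad\sigma_j=\rho\sqrt\ell/r_j\le4\sqrt\ell .$$
Whp, the argument of the logarithm in (6) is $1+O(\sqrt{\ell/d})$ for all $j$. Linearizing it therefore changes the right side of (6) by at most $1+|g'_j|$. Using (12) and $v_2\perp y$, we obtain
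$$\Big|\log\frac{K_j(y_2)}{K_j}-\frac{3\rho\,\ell\,b_j\langle u_j,u_I\rangle}{r_j^2}-\sigma_jg_j'+\frac{\sigma_j^2}2\Big|\le|g_j'|+o_P(\ell).\tag{13}$$

For $j=I$, put $c=\sqrt{1-\tau^2}/\tau\in[1,\sqrt3]$. By Lemma C.1,
$$\frac{\log K_I(y_2)}{\ell}=3c-\frac{1+c^2}2+o_P(1)\ \ge\ 2+o_P(1).$$

For $j\ne I$, condition on $\mathcal R$. The variable $\langle u_j,u_I\rangle$ satisfies (5), and $g'_j$ is an independent standard normal. Moreover,
$$\mathbb E\,e^{\sigma_jg_j'-\sigma_j^2/2+|g_j'|}=\mathbb E\,e^{|g'_j+\sigma_j|}\le3e^{4\sqrt\ell}=d^{o(1)}.$$
So (13) and $Z=O_P(d)$ give $\sum_{j\ne I}K_j(y_2)\le d^{1+o_P(1)}$.

The posterior at $y_2$ thus puts mass at most $d^{-1+o_P(1)}$ outside $x_I$. Hence $|D(y_2)-x_I|\le d^{-3/4}$ whp. Also $|y_2|\ge\rho\,(1+O_P(\sqrt\ell/d))$, so $y_2$ is typical whp.

**Step 4: estimation error.** Fix the codewords and an estimate satisfying (2). Let $\mathcal E$ be the set of typical points at which its answer is not good. By Markov's inequality,
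$$\int_{\mathcal E}\frac{dz}{\omega|z|^d}\le d^2\int_{\mathcal E}p*q\le d^2\cdot d^6\cdot d^{-18}=d^{-10}.$$

Consider the three vectors $y$, $y+\rho\zeta/d$ and $y+\rho\sqrt\ell\,\zeta'/d$. Each is rotation invariant, and its log-norm is $\log\rho$ plus an independent variable. So each has density at most $13/(\omega|z|^d)$, and lies in $\mathcal E$ with probability at most $13d^{-10}$.

Given $y$, the query $y_1$ is the second vector with the mean of $\zeta$ shifted by a fixed vector of length at most $\sqrt\ell$. Given $(y,\zeta)$, the query $y_2$ is the third vector with the mean of $\zeta'$ shifted by at most $3\sqrt\ell$. The likelihood ratios of these shifts have second moments at most $e^{9\ell}=d^9$. By Cauchy–Schwarz, each of the three queries lies in $\mathcal E$ with probability at most $\sqrt{13/d}$.

On $\mathcal G$, if no query lies in $\mathcal E$, then the three answers are good in turn. The output is then within $d^{-3/4}+d^{-3}\le d^{-2/3}$ of $x_I$. Since $3\sqrt{13}<11$, the proposition follows. ∎

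### C.3 Proof of Theorem 4.1

Let $p_k$ be the law of class $k$, and let $D_k$ be its denoiser. All atoms have norm at most $22$. A point $z$ with $|z-a_k|\le3$ is at distance at least $15$ from every other class. At such a point,
$$|D-D_k|^2\,(p_k*q)\le44^2\sum_{k'\ne k}p_{k'}*q\le\frac{44^2\,mM}{\omega\,15^d}.$$
The integral of this over the ball is at most $44^2mM5^{-d}$, which is exponentially small. Therefore
$$\frac1m\sum_k\int_{|z-a_k|\le3}|\widehat D-D_k|^2(p_k*q)\le3d^{-20}.$$
So after translation, (2) holds for all but a fraction $3d^{-2}$ of the classes.

Let $\Gamma_k$ be the sum of three functions of the codewords of class $k$. Two are the conditional probabilities that $\mathcal G$ fails, for the law in step 2 and for $\pi_\tau$. The third is the $\ell^1$ distance in Proposition 4.1. None depends on $\widehat D$, and $\mathbb E\Gamma_k=o(1)$ uniformly in $k$.

Suppose the chosen class satisfies (2). When the first decoding succeeds on $\mathcal G$, we have $\widehat\tau=\tau+o(1)$, and hence $\mathrm{TV}(\pi_{\widehat\tau},\pi_\tau)=o(1)$. By the two propositions, the second decoding can then be coupled with a sample of $p_k$ so that they are within $d^{-2/3}$ of each other. The total failure probability is at most $\Gamma_k+o(1)$.

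Two Gaussians with covariance $\mathrm{Id}/(64d)$ and means this close are at total variation distance $O(d^{-1/6})$. So the error of the sampler is at most $m^{-1}\sum_k\Gamma_k+o(1)$, for every accurate $\widehat D$. Markov's inequality finishes the proof. ∎

## D Proofs of the lower bounds

### D.1 An accurate estimate that rarely reveals anything

Let $q$ be $(W,\varepsilon)$-flat. Put
$$\bar q=q\,\mathbf 1\{|\log q-c_q|\le W\},\qquad\theta=\frac{6\,(W+\log(1/\varepsilon)+5)}{d}.$$
Let $\bar\mu=\mathbb Ep$ be the uniform mixture of the translates of $\mu$ by the class centers.

Let $D^0(y)$ be the mean of the normalized measure $\bar q(y-x)\,\bar\mu(dx)$, or $0$ if that measure vanishes. We call this the *null answer*; it does not depend on the instance. Define $\bar D(y)$ in the same way from $p$, with $\bar D(y)=D^0(y)$ if the measure vanishes. Set
$$\widehat D_q(y)=\begin{cases}D^0(y)&\text{if }|\bar D(y)-D^0(y)|\le\varepsilon/2,\\ \bar D(y)&\text{otherwise.}\end{cases}$$

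**Lemma D.1.** *This estimate is $\varepsilon$-accurate for every instance. Fix $y$, and suppose that $\bar q(y-\cdot)$ vanishes on all the balls $\{|x-a_{k'}|\le\sqrt2\}$ with $k'\neq k$. Then $\widehat D_q(y)$ depends only on class $k$, and it is non-null with probability at most $\theta$.*

*Proof.* Let $r(y)$ be the posterior probability that the noise falls in the discarded set. Then $|D-\bar D|\le44\,r$, and $\mathbb Er^2\le\mathbb Er\le10^{-4}\varepsilon^2$. So the $L^2$ error is at most $0.44\varepsilon+\varepsilon/2<\varepsilon$.

For the second claim, move the origin to $a_k$ and condition on the class size $n$. Put $\kappa=\mathbb E\,\bar q(y-x_1)$. If $\kappa=0$, the answer is almost surely null. Otherwise let $\Lambda=\log(n\kappa)-c_q$.

A non-null answer requires a codeword with $\bar q(y-x_j)>0$. Nonzero values of $\bar q$ are at least $e^{c_q-W}$. So this event has probability at most $e^{\Lambda+W}$.

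Next let $U_j=\bar q(y-x_j)/(n\kappa)$. Then $\sum\mathbb EU_j=1$ and $\sum\mathbb EU_j^2\le e^{W-\Lambda}$. When $\sum_jU_j>0$,
$$\bar D-D^0=\frac{\sum_jU_j(x_j-D^0)}{\sum_jU_j}.$$
The numerator has independent centered terms, and $|x_j-D^0|^2\le8$. Apply Chebyshev's inequality to the events that the denominator is below $1/2$ and that the numerator has norm above $\varepsilon/4$. The probability of a non-null answer is then at most $132\,\varepsilon^{-2}e^{W-\Lambda}$.

As $n$ varies, $\Lambda$ runs through at least $d/2$ values with spacing $\log2$. Over these values,
$$\sum\min\big\{1,\ e^{\Lambda+W},\ 132\,\varepsilon^{-2}e^{W-\Lambda}\big\}\le\frac{2W+\log(132/\varepsilon^2)}{\log2}+5 .$$
The average is therefore at most $\theta$. ∎

Say that a point *hits* class $k$ if it is within $1/4$ of an atom of that class. A sample of $p^\circ$ hits its own class with probability $1-o(1)$.

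A fixed point is close enough to hit at most one class. Its position $z$ relative to that center must satisfy $3/4\le|z|\le2$. By Lemma A.1(a), it hits with probability at most
$$2^d\,\lambda(B_{1/3}(z))\le(2/3)^d\le\theta.\tag{14}$$

### D.2 Proofs of Theorem 4.3 and Corollary 4.1

Run the sampler with null answers. Its $N$ queries and its output are then independent of the instance. By Lemma D.1, the real run differs from this one with probability at most $N\theta$. By (14), the real output hits with probability at most $(N+1)\theta$.

On a solved instance, the output hits with probability at least $1/2-o(1)\ge1/3$. So the instance is solved with probability at most $3(N+1)\theta$. This proves Theorem 4.3.

For the corollary, it suffices to show $(W,d^{-C})$-flatness with $W=O(\sqrt{d\log d})$. For log-concave $q$, Bobkov and Madiman [15] proved that
$$\mathbb P\big(|\log q(\xi)-\mathbb E\log q(\xi)|\ge t\sqrt d\big)\le C_1e^{-c_1t^2},\qquad0\le t\le\sqrt d,$$
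with absolute constants $C_1,c_1>0$. This gives the required flatness.

For the product case, Hölder's inequality and the moment assumption give $\int f^{1-s}<\infty$ for small $s>0$. Since $f$ is also bounded, $\log f(\xi_1)$ has an exponential moment, and Bernstein's inequality gives the required $W$. An invertible affine map only adds a constant to the log-density. ∎

### D.3 Proof of Theorem 4.2

Let $\varepsilon=d^{-C}$, and let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2\mathrm{Id}/d)$.

**Large noise.** For $\sigma>5$, let $\widehat D_\sigma$ be the exact denoiser of $\bar\mu$. It does not depend on the instance. Put
$$f_\sigma=(p-\bar\mu)*\phi_\sigma,\qquad g_\sigma=\big(x\,(p-\bar\mu)\big)*\phi_\sigma .$$
Then $(D-\widehat D_\sigma)(p*\phi_\sigma)=g_\sigma-\widehat D_\sigma f_\sigma$. So the squared $L^2$ error is at most $44\,(\|g_\sigma\|_1+22\|f_\sigma\|_1)$. Both norms are nonincreasing in $\sigma$.

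At $\sigma=5$, apply Cauchy–Schwarz in each class, with the weight $\phi_5(\cdot-a_k)$. Since $\int\phi_5(y-x)^2/\phi_5(y)\,dy=e^{d|x|^2/25}$, we get
$$\mathbb E\|f_5\|_1\le\big(2^{-d/2}e^{2d/25}\big)^{1/2}\le e^{-d/8},\qquad\mathbb E\|g_5\|_1\le22\,e^{-d/8}.$$
By Markov's inequality, whp all these estimates are $\varepsilon$-accurate at once.

**Small noise.** For $\sigma\le5$, use Lemma D.1 with $c_q=\mathbb E\log q(\xi)$ and $W=O(\sqrt{d\log d})$. Then $\theta=O(\sqrt{\log d/d})$. The truncated density is supported in a ball of radius $\sigma\sqrt{1+2W/d}\le5.5$. The class balls are more than $11$ apart, so each query concerns at most one class. This completes the construction and proves the first assertion.

**Hitting many classes is unlikely.** Choose $c$ so that $N\le c\sqrt{d/\log d}$ implies $(N+1)\theta\le1/2000$. Put $R=2\lfloor m/20\rfloor$. Guess one advice string uniformly at random, and run the sampler $R$ times independently with it.

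Call each small-noise query a *probe*. Also treat each output as a probe, which is non-null if it hits. There are at most $Q=R(N+1)$ probes. A fixed probe concerns at most one class. By Lemma D.1 and (14), it is non-null with probability at most $\theta$.

Let $J=\lfloor1/(2\theta)\rfloor$. *Open* a class at its first non-null probe or at its $J$-th probe, whichever comes first. At that moment, add its size and all its codewords to the history. The history also contains all internal randomness.

The classes are independent. So, given the history, an unopened class has its original law conditioned on fewer than $J$ specified probes being null. The next probe to it is therefore non-null with conditional probability at most $\theta/(1-J\theta)\le2\theta$.

At most $Q/J\le R/2$ classes are opened by reaching $J$ probes. To hit $R$ distinct classes, at least $R/2$ probes to unopened classes must therefore be non-null. The probability of this is at most
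$$\binom Q{R/2}(2\theta)^{R/2}\le\big(4e(N+1)\theta\big)^{R/2}\le12^{-R}.\tag{15}$$

**A successful sampler hits many classes.** Suppose the instance is solved with some string of $S=\lfloor m/10\rfloor$ bits. The guess equals that string with probability $2^{-S}$. In that case, for any set of at most $m/10$ classes, a run hits a class outside the set with probability at least $9/10-1/2-o(1)\ge1/3$. So the $R$ runs hit $R$ distinct classes with probability at least $3^{-R}$.

Comparing with (15) gives
$$\mathbb P(\text{the instance is solved})\le2^S\,3^R\,12^{-R}\le2^{\,4-m/10}=o(1).\qquad\blacksquare$$
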